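# On Random Weights and the Optimal Input for Valid Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Saxe et al. (2011) proved that a square-pooling unit is maximally activated by a sinusoid under circular convolution, and nearly so under valid convolution on a large input. We ask what the optimal input for valid convolution actually is. For a $k\times k$ filter with independent standard Gaussian weights, an $m\times m$ pooling region and $k\to\infty$, we find a phase transition. Suppose that $m/k\to0$ and $\frac{2\pi}{3}\frac{m^2\log k}{k^2\log\log k}\to\tau\in(0,\infty]$. Then, with high probability, the optimal input puts a fraction $\max(0,1-1/\tau)+o(1)$ of its energy into one sine-windowed sinusoid, and the remainder is asymptotically orthogonal to every sinusoid. If instead $m/(k\sqrt{\log k})\to\infty$, the optimal input is asymptotically a sine-windowed sinusoid at the peak frequency of the filter.

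## 1. Introduction

Convolutional pooling networks can produce useful features without training (Jarrett et al., 2009). Saxe et al. (2011) traced this to frequency selectivity. For circular convolution they showed that a sinusoid at the filter's strongest frequency maximally activates a square-pooling unit. For valid convolution of a $k\times k$ filter $f$ with an $n\times n$ input, they showed that a sinusoid comes within $4k^3\|f\|^2/n$ of the maximal activation. This second result does not identify the optimal input. For a Gaussian filter it is also vacuous unless $n$ is at least of order $k^3/\log k$.

Two questions remain: (1) What is the optimal input for valid convolution with random weights? and (2) Does a near-optimal sinusoid have to resemble it?

Both concern Toeplitz matrices. For a fixed one-dimensional symbol with quadratic peaks, the extreme eigenvalues are classical (Kac et al., 1953), and the extreme eigenvectors have sine envelopes (Parter, 1961; Böttcher et al., 2009; see Rojas, 2026, for several peaks). For random one-dimensional Toeplitz matrices, the norm was found to first order by Sen & Virág (2013) in the square symmetric case, and by Onatski (2025) for a range of rectangular shapes. Sen & Virág also conjectured a limiting profile for the top eigenvector in their model. These results do not determine the eigenvector for a growing random filter, whose spectrum has many peaks of nearly equal height.

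Section 2 answers the first question for large Gaussian filters in two ranges of pooling size. Our main theorem treats pooling regions smaller than the filter, so that $n=(1+o(1))k$. It gives the exact threshold at which a sinusoidal component appears in the optimal input, together with the size and shape of that component. A simpler theorem treats $n\gg k\sqrt{\log k}$. Section 3 shows that the answer to the second question is no.

## 2. Characterization of the Optimal Input for Valid Convolution

Write $[N]=\{0,\dots,N-1\}^2$ and $\hat h(\xi)=\sum_t h(t)e^{-i\xi\cdot t}$. A filter $f$ on $[k]$ fits inside an input $x$ on $[n]$ at $m\times m$ positions, where $m=n-k+1$. The activation of the pooling unit is
$$p_v(x)=\sum_{s\in[m]}\Big(\sum_{t\in[k]}f(t)\,x(s+t)\Big)^2 .$$
Flipping the filter affects nothing below. An *optimal input* is a real maximizer of $p_v$ subject to $\|x\|=1$. Define the unit-norm sine window and the windowed sinusoid by
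$$\psi_N(t)=\frac{2}{N+1}\sin\frac{\pi(t_1+1)}{N+1}\sin\frac{\pi(t_2+1)}{N+1},\qquad G_{\omega,\phi}(t)=\sqrt2\,\psi_n(t)\cos(\omega\cdot t+\phi).$$
"With high probability" (whp) means with probability tending to one. All $o(\cdot)$ terms have deterministic, uniform bounds.

**Theorem 2.1** *Let $f$ have independent $N(0,1)$ entries. Let $k\to\infty$ with*
$$\frac mk\to0,\qquad \frac{2\pi}{3}\,\frac{m^2\log k}{k^2\log\log k}\to\tau\in(0,\infty],$$
*and put $\chi=\max(0,1-1/\tau)$. Then whp every optimal input can be written, for some $\omega$ and $\phi$, as*
$$x^{opt}=\sqrt\chi\;G_{\omega,\phi}+r,\qquad \|G_{\omega,\phi}\|=1+o(1),\qquad \max_\xi|\hat r(\xi)|=o(n).\tag{1}$$
*Moreover,*
$$p_v(x^{opt})=(2+o(1))\,m^2\log k,\qquad |\hat f(\omega)|^2=\Big(\frac{64}{\pi^4}\chi+o(1)\Big)\,2k^2\log k.\tag{2}$$

Every sinusoid $\frac{\sqrt2}{n}\cos(\xi\cdot t+\phi)$, and every $G_{\xi,\phi}$, is a combination of at most eight plane waves with coefficients $O(1/n)$. So $r$ is asymptotically orthogonal to all of them, and $\|r\|^2=1-\chi+o(1)$. Three features of this regime follow.

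1. The optimal input has a *sharp threshold* at
$$m_c=k\sqrt{\frac{3\log\log k}{2\pi\log k}}.$$
Its sinusoidal share is zero below the threshold and $1-(m_c/m)^2$ above it.
2. The sinusoidal part has a *single frequency* and a deterministic envelope.
3. That frequency is *not the peak frequency* of the filter. The peak power is at least $(2-o(1))k^2\log k$ by (4) below, while $64/\pi^4<0.66$.

The idea of the proof is as follows. Among the $k^2$ frequencies of the filter, the best narrow band holds excess energy about $2\log k$. This energy is shared among the modes of the band like particles in an ideal Bose gas. The excited modes can absorb a fraction $1/\tau$, and any surplus goes to the lowest mode, which is the sine window. Such condensation is known for Gaussian fields conditioned on one fixed quadratic form (Berlin & Kac, 1952; Mounaix et al., 2012). Our filter is unconditioned and the quadratic form is chosen by the optimization, so the main work is to reduce to a fixed form with sufficient accuracy. Appendix A gives the proof.

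### 2.1. Wide Pooling Recovers the Peak Frequency

For wide pooling, the circular prediction is right about the frequency and misses only the window.

**Theorem 2.2** *Let $f$ have independent $N(0,1)$ entries, let $k\to\infty$ with $m/(k\sqrt{\log k})\to\infty$, and let $\omega^*$ maximize $|\hat f|$. Then whp every optimal input satisfies $\|x^{opt}-G_{\omega^*,\phi}\|=o(1)$ for some $\phi$.*

This is the growing-filter counterpart of the fixed-symbol results cited above. The proof, in Appendix B, finds the shape of the highest peak and separates it from its competitors.

## 3. Does a Near-Optimal Sinusoid Resemble the Optimal Input?

For any filter, the wave $e^{i\omega^*\cdot t}$ has squared norm $n^2$ and squared response $m^2|\hat f(\omega^*)|^2$. Both quantities are sums of contributions from its real and imaginary parts. One of these parts therefore normalizes to a sinusoid with
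$$p_v(x^{\sin})\ge (m/n)^2\max_\xi|\hat f(\xi)|^2\ge(m/n)^2\,p_v(x^{opt}),\tag{3}$$
where the second inequality is Parseval's. Combining the first inequality with (2) and (4) gives the following.

**Corollary 3.1** *Under the assumptions of Theorem 2.1, whp a unit-norm sinusoid attains $(1-o(1))\,p_v(x^{opt})$. If $\tau\le1$, every optimal input is nevertheless asymptotically orthogonal to all sinusoids $\frac{\sqrt2}{n}\cos(\xi\cdot t+\phi)$.*

## 4. Conclusion

For large Gaussian filters, a near-maximal response to sinusoids appears at smaller pooling sizes than a sinusoidal optimal input does. Theorem 2.1 locates the second transition exactly. We have not treated $\tau=0$, pooling widths between order $k$ and order $k\sqrt{\log k}$, or non-Gaussian weights. The results are asymptotic, and we claim no accuracy at practical filter sizes.

## A. Proof of Theorem 2.1

### A.1. Notation and tools

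Arrays may be complex. Put $L=2\log k$ and $e_\omega(t)=e^{i\omega\cdot t}$. Frequency integrals use normalized measure on the torus, and $|\xi|$ is the sup-norm distance to $2\pi\mathbb Z^2$. Constants $C,c>0$ may depend on $\tau$. When a bound holds whp for each fixed $\varepsilon$, we let $\varepsilon\to0$ slowly.

The adjoint of valid convolution is $y\mapsto y*f$. So the optimal inputs are the arrays $y*f/\|y*f\|$, where $y$ is a real unit array on $[m]$ maximizing $\|y*f\|$.

We use three facts about a real or complex standard Gaussian vector $g$ (Laurent & Massart, 2000; Ledoux, 2001; Pisier, 1986).

- **(G1)** If $M\succeq0$, then $\mathbb P(\langle g,Mg\rangle>2\operatorname{tr}M+4t\|M\|)\le e^{-t}$.
- **(G2)** If $N$ is $\ell$-Lipschitz, then $\mathbb P(N>\mathbb EN+t)$ is at most $e^{-t^2/2\ell^2}$ in the real case and $e^{-t^2/\ell^2}$ in the complex case.
- **(G3)** If $N$ is locally Lipschitz and $p\ge2$, then $\|N-\mathbb EN\|_{L^p}\le C\sqrt p\,\|\nabla N\|_{L^p}$.

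By Bernstein's inequality, the supremum of the transform of an array on $[N]$ is at most $C$ times its maximum on the $4N\times4N$ grid. The coefficients $\hat f(\xi)/k$, for $\xi\in\frac{2\pi}k\mathbb Z^2$ with $|2\xi|\ne0$, are standard complex Gaussians, independent apart from conjugate symmetry. Hence whp
$$(1-o(1))k^2L\le\max|\hat f|^2\le Ck^2L,\tag{4}$$
and the upper bound also holds in expectation.

The first lemma is a variant of the anti-concentration argument for Gaussian maxima (Nazarov, 2003; Chernozhukov et al., 2015).

**Lemma A.1** *Let $\mathcal T$ be a nonempty compact subset of the real unit ball, and let $\delta>0$. With probability at least $1-\delta\,\mathbb E\max_{a\in\mathcal T}\langle f,a\rangle-\delta^2/2$, some $a_0\in\mathcal T$ satisfies*
$$\langle f,a_0-a\rangle\ge\delta\langle a_0,a_0-a\rangle\quad\text{for all }a\in\mathcal T.$$

*Proof.* First let $\mathcal T$ be finite, and let $Z_a$ be the set of $f$ for which $a$ is the unique maximizer. If $f\in Z_a$, $f'\in Z_{a'}$ and $a\neq a'$, then $\langle f-f',a-a'\rangle>0$. So the sets $Z_a+\delta a$ are disjoint. The conclusion holds on their union, whose measure is $\sum_a\mathbb E[e^{-\delta\langle f,a\rangle-\delta^2\|a\|^2/2};Z_a]$. Now use $e^{-u}\ge1-u$. For compact $\mathcal T$, take finer and finer nets and the limit superior of the resulting events. □

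The second lemma is a compactness argument in the manner of Parter (1961).

**Lemma A.2** *Let $h_N$ be arrays on $[N]$ with $\|h_N\|\le1$, and let $\Omega_N=\{|\xi|\le r_N\}$ with $Nr_N\to\infty$. Suppose that $\sigma_N(\eta/N)\to\|\eta\|^2$ pointwise, and that $\sigma_N(\xi)\ge c\min(N^2|\xi|^2,A_N)$ on $\Omega_N$ with $A_N\to\infty$. Suppose also that $E_N=\int_{\Omega_N}\sigma_N|\hat h_N|^2$ is bounded. Then a subsequence of the functions $Nh_N(\lfloor Nz\rfloor)$ converges weakly in $L^2$ to some $h\in H_0^1((0,1)^2)$, with $\int_{\Omega_N}|\hat h_N|^2\to\|h\|^2$ and $\|\nabla h\|^2\le\liminf E_N$.*

*Proof.* Take a weak limit $h$. The functions $\hat h_N(\eta/N)/N$ are bounded by 1 and converge pointwise to $\hat h(\eta)$. The lower bound on $\sigma_N$ makes their squared moduli tight on $N\Omega_N$, so the masses converge. Fatou's lemma gives the gradient bound in $H^1(\mathbb R^2)$. Since $h$ vanishes off the square, $h\in H^1_0$. □

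### A.2. Arrays localized in frequency

Put
$$\alpha=m/k,\quad \kappa=\alpha^2L,\quad J=\lceil\log(1/\alpha)\rceil,\quad q=\lceil\log^2L\rceil,\quad R_i=e^{(\log L)^i}\ \ (4\le i\le9).$$
The assumptions say that $\alpha\to0$ and $\kappa/\log L\to3\tau/\pi$. Thus $J\to\infty$, $J\le\log L\le C\kappa$, $\kappa=o(L)$ and $\alpha^{-2}\log J=o(L)$. Also $L^{Cq}\ll R_4$, $R_i^C\ll R_{i+1}$ and $R_9=k^{o(1)}$. A quantity is *negligible* if it is $O(L^{-p})$ for every fixed $p$.

Let $T(a)$ be the matrix on $[k]$ with $\langle g,T(a)g\rangle=\int a|\hat g|^2$. For $y$ on $[m]$ and $g$ on $[k]$, define
$$B_yg=\frac{y*g}{m},\qquad T_y=B_y^*B_y=T(|\hat y|^2/m^2),\qquad Q_g(y)=\|B_yg\|^2=\langle y,H_gy\rangle .$$
Then $\|B_y\|\le\|y\|$ and $\operatorname{tr}T_y=\alpha^{-2}\|y\|^2$. The matrix $H_g$ is Toeplitz on $[m]$ with symbol $|\hat g|^2/m^2$. Write $Q=Q_f$, $H=H_f$ and $\Lambda=\|H\|$. By (4), whp the symbol of $H$ is at most $L^2$.

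The lattice $\frac{2\pi}m\mathbb Z^2$ divides the torus into square *cells* $I$. Put $E_I=\int_I|\hat f|^2$. The large sieve inequality states that
$$\sum_I\sup_I|\hat y|^2\le C_0m^2\|y\|^2.\tag{5}$$

Let $K(\xi)=\prod_{j=1}^2(1+m|\xi_j|)^{-1}$. Call $y$ *$A$-local at $\omega$* if $|\hat y(\xi)|\le AmK(\xi-\omega)$ for all $\xi$. "Local" alone means $R_7$-local. Direct estimates give $|\hat 1_{[N]}|\le CN^2K$ for $N\ge m$, and
$$K(\xi)K(\eta)\le K(\xi+\eta),\qquad m^2K*K\le CL^2K,\qquad m^2\!\!\int_{|\xi|\ge u/m}\!\!K^2\le \frac C{1+u}.\tag{6}$$
Consequently, a Toeplitz matrix on $[m]$ with symbol bounded by $L^2$ maps $A$-local arrays to $CL^4A$-local ones. Also, if $y,y'$ are $A$-local at $\omega,\omega'$ and $A\ge1$, then
$$|\langle y,y'\rangle|+\|B_yB_{y'}^*\|^2\le CL^6A^4K(\omega-\omega').\tag{7}$$
For the second term, use $\|B_yB_{y'}^*\|^2\le\operatorname{tr}T_yT_{y'}\le CA^4k^4(K*K*K)(\omega-\omega')$.

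Let $\mathcal G$ be the grid $\frac{2\pi}{kJ}\mathbb Z^2$ on the torus. It has $J^2e^L$ points. Call $\nu\in\mathcal G$ *regular* if $|2\nu|>R_9/m$. Only $k^{o(1)}$ grid points are not regular.

Let $P_\nu$ project onto the span of the $e_\xi$ with $\xi\in\frac{2\pi}k\mathbb Z^2$ and $|\xi-\nu|\le R_8/m$. For each regular $\nu$, take an independent standard complex Gaussian array $g'_\nu$ and put
$$g_\nu=e_{-\nu}\big(P_\nu f+(I-P_\nu)g'_\nu\big).$$
Each $g_\nu$ is a standard complex Gaussian array.

**Lemma A.3** *With probability at least $1-k^{-20}$, the norm $\|B_{e_\nu y}f-e_\nu B_yg_\nu\|$ is negligible, uniformly over regular $\nu$ and over $y$ local at $0$.*

*Proof.* The difference is $B_{e_\nu y}(I-P_\nu)(f-g_\nu')$, and $T_{e_\nu y}\preceq M:=R_7^2T(K(\cdot-\nu)^2)$. We have $\|(I-P_\nu)e_\eta\|^2\le k^2$ always, and $\|(I-P_\nu)e_\eta\|^2\le Ck^2/R_8$ for $|\eta-\nu|\le R_8/2m$. By (6), $\operatorname{tr}(I-P_\nu)M\le C\alpha^{-2}R_7^2/R_8$. Apply (G1) to $f$ and to $g'_\nu$ with $t=L^2$. □

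**Lemma A.4** *Whp the following hold for all $\nu\in\mathcal G$ and all unit $y,y'$ local at $\nu$.*

*(a) If $\nu$ is not regular, then $Q(y)=o(L)$.*

*(b) $Q(y)\le L\|\hat y\|_\infty^2/m^2+o(L)$.*

*(c) If $y\perp y'$, then $Q(y)+Q(y')\le L+o(L)$.*

*(d) If $\|x\|=1$ and $a=\operatorname{Re}B_y^*x$ has norm at most $1/2$, then $\langle f,a\rangle\le0.8\sqrt L$.*

*Proof.* By (5), the cells within $R_8/m$ of $\nu$ contribute at most $C_0\max E_I$ to $Q(y)$, where the maximum is over those cells. By (G1), its mean is $O(\alpha^{-2}+\log R_8)=o(L)$. The other cells contribute at most $R_7^2\int_{|\xi-\nu|\ge R_8/m}K(\xi-\nu)^2|\hat f|^2$, which has negligible mean. Thus $\mathbb E\sup_y\sqrt{Q(y)}=o(\sqrt L)$, and likewise for a complex Gaussian filter.

Each claim now follows from (G2) and a union bound. For (a) there are only $k^{o(1)}$ points, and (a) implies (b) and (c) at those points. At regular points, pass to $g_\nu$ by Lemma A.3. For (b), the supremum over $\|\hat y\|_\infty\le\beta m$ is $\beta$-Lipschitz; use finitely many $\beta$ for each accuracy. For (c), Bessel's inequality gives $|\hat y|^2+|\hat y'|^2\le m^2$, so $\sup(Q_g(y)+Q_g(y'))^{1/2}$ is 1-Lipschitz in $g$. For (d), work with the real array $f$. The supremum is $\frac12$-Lipschitz, and $t=\frac34\sqrt L$ gives probability $e^{-9L/8}$. □

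**Lemma A.5** *Fix $\varepsilon,C'>0$. Consider at most $k^3$ deterministic families, each of $k^{o(1)}$ positive semidefinite matrices of trace $o(L)$. There is a constant $r_0$ such that, with probability at least $1-k^{-20}$, no family contains $r_0$ matrices $M$ that all satisfy $\langle f,Mf\rangle\ge\varepsilon L$ and whose sum has norm at most $C'$.*

*Proof.* Apply (G1) to the sum. Each choice has probability at most $e^{-\varepsilon r_0L/8C'}$, and for fixed $r_0$ there are $k^{3+o(1)}$ choices. □

### A.3. A deterministic template

Let $b=1_{[m]}/m$, and let $\bar t$ be position measured from the centre of $[m]$. Define the real subspace
$$\mathcal N=\Big\{v:\ \sum_tv(t)=0,\ \ \sum_t\bar t\,\operatorname{Im}v(t)=0\Big\},$$
and let $\Pi$ be the real-orthogonal projection onto it. It removes the components along $b,ib,i\bar t_1,i\bar t_2$. These four arrays, once normalized, are $C$-local at $0$. So $\Pi$ preserves locality at $0$ up to a constant factor.

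Put $\rho(\xi)=\min(1,m^2|\xi|^2)$. In centred coordinates $\hat b$ is real. For $v\in\mathcal N$ we have $\hat v(0)=0$ and $\nabla\operatorname{Re}\hat v(0)=0$. Taylor's theorem therefore gives, for $v\in\mathcal N$,
$$|\hat v|\le Cm\|v\|\sqrt\rho,\qquad |\operatorname{Re}(\overline{\hat v}\,\hat b)|\le Cm^2\|v\|\rho.\tag{8}$$

Consider $y=b+v$ with $v\in\mathcal N$ and $\|v\|\le\kappa^{-1/2}$. Put $w=|\hat y|^2/m^2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T_y$, with orthonormal eigenvectors $u_j$, and put $d_j=1-\mu_j$.

**Lemma A.6** *Uniformly in such $v$:*

*(a) $1-w\ge c\rho$ and $d_j\ge c\min(1,\alpha^2j)$.*

*(b) $d_j=(1+o(1))\pi\alpha^2j/3$ for $J\le j\le\alpha^{-2}/J$.*

*(c) $d_1/\alpha^2\to\pi^2/6$, $d_2/\alpha^2\to5\pi^2/12$, and $\|u_1-\psi_k\|\to0$ for a suitable phase of $u_1$.*

*Proof.* Let $w_b=|\hat b|^2/m^2$. Then $1-w_b$ is comparable to $\rho$, and is asymptotic to $m^2\|\xi\|^2/12$ as $m|\xi|\to0$. From $1-\cos su\le s^2(1-\cos u)$ for integers $s$, we also have $1-w_b\le\frac{m^2}{12}\sum_j4\sin^2(\xi_j/2)$. By (8), $1-w=(1+o(1))(1-w_b)$ uniformly.

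Comparison with the discrete Dirichlet Laplacian bounds $d_j$ above by $(1+o(1))\pi^2\alpha^2/12$ times the $j$th smallest value of $i_1^2+i_2^2$ with $i_1,i_2\ge1$. These values begin with $2,5$ and are asymptotic to $4j/\pi$.

For lower bounds we use the argument of Li & Yau (1983). We have $\sum_{i\le j}d_i=\int(1-w)\sum_{i\le j}|\hat u_i|^2$, and the last sum is at most $k^2$ and has integral $j$. Filling a disc of measure $j/k^2$ gives $\sum_{i\le j}d_i\ge(1-o(1))\pi\alpha^2j^2/6$ when $\alpha^2j\to0$. The same argument with $1-w\ge c\rho$ gives $\sum_{i\le j}d_i\ge cj\min(1,\alpha^2j)$ for every $j$, which proves (a).

The upper and lower bounds on the partial sums match when $j\to\infty$ and $\alpha^2j\to0$. Since $d_j$ is monotone, differencing at $j$ and $(1\pm\varepsilon)j$ proves (b).

For (c), apply Lemma A.2 to $u_1,u_2$ on the whole torus, with $\sigma_k=12\alpha^{-2}(1-w)$. The norms converge, so the convergence is strong and the limits are orthonormal. The min–max principle and the upper bounds identify them as first and second Dirichlet eigenfunctions. □

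Since $\sum\mu_j\le2\alpha^{-2}$, the lemma gives
$$\sum_{j\le J}\frac1{d_j}=o(L),\qquad \sum_{j>J}\frac{\mu_j}{d_j}=\frac L\tau+o(L),\qquad -\sum_j\log d_j\le C\alpha^{-2}.\tag{9}$$
In the middle sum, the range in (b) contributes $(1+o(1))\frac3\pi\alpha^{-2}\log\alpha^{-2}$, and the rest is $O(\alpha^{-2}\log J)$. For finite $\tau$ we have $\log\alpha^{-2}\sim\log L$, and for $\tau=\infty$ the sum is $O(L\log L/\kappa)=o(L)$.

For a standard complex Gaussian $g=\sum z_ju_j$, put
$$S=Q_g(y)=\sum_j\mu_j|z_j|^2,\qquad Z(\theta)=\mathbb Ee^{\theta S},\qquad s_0=\min_{0<\theta\le1}\frac{L+\log Z(\theta)}\theta .$$
Let $\mathbb P_\theta$ have density $e^{\theta S}/Z(\theta)$. The derivative of the quotient has the sign of $\theta\mathbb E_\theta S-L-\log Z(\theta)$, which increases strictly in $\theta$. So the minimizer is unique and continuous in $v$. From now on $\theta$ denotes this minimizer. We have $\mathbb E_\theta S\le s_0$, with equality if $\theta<1$. By (9), $s_0=L+o(L)$, and hence $\theta\to1$. For any event $\mathcal A$,
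$$k^2\,\mathbb P(\mathcal A)=\mathbb E_\theta[e^{\theta(s_0-S)};\mathcal A].\tag{10}$$

Under $\mathbb P_\theta$, the array $g$ has covariance $\Sigma=(I-\theta T_y)^{-1}$, and $T(\rho)\preceq C\Sigma^{-1}$. Since $\Sigma=I+\theta T_y\Sigma$,
$$0\le a\le C\rho\quad\Longrightarrow\quad\operatorname{tr}\Sigma T(a)\le k^2\!\int a+C\alpha^{-2}.\tag{11}$$
Put $\bar H=\mathbb E_\theta H_g$, $\lambda_0=s_0/\|y\|^2$ and $\Xi=\Pi(H_g-\bar H)y$.

**Lemma A.7** *There is a choice $y_0=b+v_0$ as above that is $R_4$-local at $0$ and satisfies $\|\Pi\bar Hy_0-\lambda_0v_0\|\le1$. Moreover,*
$$\mathbb P_\theta(\|\Xi\|\ge t)\le Ce^{-c\min(\alpha^2t^2,\,t)}\qquad(t\ge C\sqrt L).\tag{12}$$

*Proof.* Let $h\in\mathcal N$ be a unit array, and let $h'$ be $b$ or a unit array in $\mathcal N$. Apply (8) and (11) to $a=|\operatorname{Re}(\overline{\hat h}\hat h')|/m^2$. This gives $|\operatorname{Re}\langle h,\bar Hh'\rangle|\le C\alpha^{-2}$. So $\Pi\bar H/\lambda_0$ has norm at most $C/\kappa$ on $\mathbb Rb+\mathcal N$.

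The continuous map $v\mapsto\sum_{i=1}^q(\Pi\bar H/\lambda_0)^ib$, in which $\bar H$ and $\lambda_0$ depend on $v$, thus sends the ball $\|v\|\le\kappa^{-1/2}$ of $\mathcal N$ into itself. Brouwer's theorem gives a fixed point $v_0$. It satisfies $\Pi\bar Hy_0-\lambda_0v_0=\lambda_0(\Pi\bar H/\lambda_0)^{q+1}b$, which is negligible. The symbol of $\bar H$ is at most $\alpha^{-2}\|\Sigma\|\le C\alpha^{-4}\le L^2$, so $y_0$ is $L^{Cq}$-local.

We next bound the mean of $\|\Xi\|^2$. For $t\in[m]$, let $h_t=\delta_t-b/m$, the projection of the coordinate array $\delta_t$ onto $b^\perp$. Then $|\hat h_t|^2\le C\rho$, so $\|B_{h_t}\Sigma B_{h_t}^*\|\le C/m^2$. Hence
$$\mathbb E_\theta\|\Xi\|^2\le\sum_t\operatorname{Var}_\theta\langle h_t,H_gy_0\rangle=\sum_t\operatorname{tr}\big(B_{h_t}\Sigma B_{h_t}^*B_{y_0}\Sigma B_{y_0}^*\big)\le C\,\mathbb E_\theta S\le CL .$$

For the tail, write $g=\Sigma^{1/2}\gamma$ with $\gamma$ standard. The norm $\|\Xi\|$ is the supremum, over unit $h\in\mathcal N$, of the centred forms $\langle g,T(a_h)g\rangle$, where $a_h=\operatorname{Re}(\overline{\hat h}\hat y_0)/m^2$. By (8), $a_h^2\le C\rho\min(\rho,w)$. Cauchy–Schwarz and $T(\rho)\preceq C\Sigma^{-1}$ then bound the gradient of $\|\Xi\|$ in $\gamma$ by
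$$2\sup_h\|\Sigma^{1/2}T(a_h)g\|\le CN,\qquad N=\langle g,T(\min(\rho,w))g\rangle^{1/2}.$$
The function $N$ is $C$-Lipschitz in $\gamma$, and $\mathbb E_\theta N^2\le C\alpha^{-2}$ by (11). Applying (G3) twice bounds the $L^p$ norm of $\|\Xi\|$ by $C(\sqrt L+\sqrt p/\alpha+p)$. Markov's inequality gives (12). □

From now on $S,\mu_j,u_j,w,\theta,s_0,\lambda_0,\bar H$ and $\Xi$ refer to $y_0$.

For $\tau>1$ we need a finer change of measure. Let $S'=S-\mu_1|z_1|^2$ and $Z'=\mathbb Ee^{S'/\mu_1}$, and let $\mathbb P'$ have density $e^{S'/\mu_1}/Z'$. Put $s_1=\mu_1(L+\log Z')$. Integrating out the exponential variable $|z_1|^2$ shows that, for events $\mathcal A$ not involving $z_1$,
$$k^2\,\mathbb P(\mathcal A,\ S\ge t)\le e^{(s_1-t)/\mu_1}\,\mathbb P'(\mathcal A),\tag{13}$$
with equality if $\mathcal A\subset\{S'\le t\}$.

Under $\mathbb P'$, the terms $\mu_j|z_j|^2$ with $j\ge2$ are independent exponentials with means $\mu_1\mu_j/(d_j-d_1)$. Lemma A.6 gives $d_j-d_1\ge d_j/2$ for $j\ge2$, and $d_j-d_1\sim d_j$ for $j>J$. As in (9), we obtain $\log Z'=O(\alpha^{-2})$ and $\mathbb E'S'=L/\tau+o(L)$, and the variance of $S'$ is $O(\alpha^{-2}L)=o(L^2)$. Thus
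$$s_1=L+o(L),\qquad \mathbb P'\big(S'\le(1-\chi/2)L\big)\to1.\tag{14}$$
In particular $k^2\mathbb P(S\ge s_1)\ge1-o(1)$, so $s_1\le s_0+1$ by (10).

### A.4. A lower bound on the maximal activation

**Lemma A.8** *There is a deterministic $s=s_0+O(\kappa)$ such that $\Lambda\|y_0\|^2\ge s-1$ whp. If $\tau>1$, we may take $s\ge s_1-\sqrt\kappa$.*

*Proof.* Pack $[\pi/4,3\pi/4]^2$ with boxes of side $R_9/m$, separated by gaps of $3R_8/m$. Together they contain at least $ck^2$ points $\nu\in\frac{2\pi}k\mathbb Z^2$. The arrays $g_\nu$ from different boxes are independent.

Let $\mathcal E$ be an event for $g$. Suppose that, outside probability $O(k^{-20})$, no box has more than $D$ such points with $g_\nu\in\mathcal E$. The number $X$ of successes in a box then satisfies $\mathbb P(X\ge1)\ge(\mathbb EX-k^{-17})/D$. Therefore
$$\mathbb P(\text{no success in any box})\le\exp\big(-(ck^2\mathbb P(\mathcal E)-1)/D\big).\tag{15}$$
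We apply this to two events.

*First event.* Minimize $(L+\log Z(\vartheta))/\vartheta$ over the larger interval $0<\vartheta<1/\mu_1$. Let $\theta_*$ be the minimizer and $s_*=\mathbb E_{\theta_*}S$ the minimum. If $\theta_*\le1$, then $s_*=s_0$. Otherwise $s_*\le s_0\le L+\log Z(1)\le\theta_*s_*\le s_*+C\kappa$.

Under $\mathbb P_{\theta_*}$, the variable $S$ is a sum of independent exponentials. It is therefore log-concave, with standard deviation at most $s_*\le2L$. A log-concave density of mean 0 and variance 1 is bounded below by an absolute constant on $[-1/9,1/9]$ (Lovász & Vempala, 2007). Hence $\mathbb P_{\theta_*}(|S-s_*|\le1)\ge c/L$. Undoing the tilt gives $k^2\mathbb P(S\ge s_*-1)\ge c/L$.

The function $-\log\mathbb P(S\ge t)$ is convex and vanishes at $0$. It follows that $\mathcal E=\{S\ge s_*-1-8\log L\}$ has $k^2\mathbb P(\mathcal E)\ge L^2$.

By Lemma A.3, a success at $\nu$ implies $\langle f,T_{e_\nu y_0}f\rangle\ge L/2$. By (5), these matrices have a sum of bounded norm over any $4\pi/m$-separated set of $\nu$. Lemma A.5 therefore allows $D=C\alpha^{-2}\le L$, and (15) tends to zero.

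*Second event, for $\tau>1$.* Take $\mathcal E=\{S\ge s_1-\sqrt\kappa,\ S'\le(1-\chi/2)L\}$. By (13) and (14), $k^2\mathbb P(\mathcal E)\to\infty$. On $\mathcal E$ we have $|z_1|^2\ge\chi L/3$. Since $z_1=\langle B_{y_0}u_1,B_{y_0}g\rangle/\mu_1$, Lemma A.3 shows that a success implies $|\langle e_\nu u_1,f\rangle|^2\ge\chi L/4$.

Because $|\psi_k|\le2/k$, the projections onto the arrays $e_\nu\psi_k$ sum to at most $4I$. Any fixed number of the projections onto the $e_\nu u_1$ thus sum to at most $5I$ for large $k$. Lemma A.5 allows $D=O(1)$, and (15) again tends to zero.

Let $s$ be the first threshold if $\tau\le1$, and the larger of the two thresholds if $\tau>1$. Whp some $\nu$ has $S(g_\nu)\ge s$, and then $Q(e_\nu y_0)\ge s-1$. □

### A.5. The optimizer uses one frequency band

The separation of sparse large peaks from a background follows Sen & Virág (2013). To get negligible errors, we keep the background and remove it by a Birman–Schwinger reduction.

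**Lemma A.9** *Whp $\Lambda=L+o(L)$, and there is $\nu_0\in\mathcal G$ with the following property. Every real unit top eigenvector of $H$ is negligibly far from $\sqrt2\operatorname{Re}y'$, for some unit $y'$ that is $R_6^3$-local at $\nu_0$ and has $\Lambda-Q(y')$ negligible.*

*Proof.* By Lemma A.8 and (4), we may assume $L-o(L)\le\Lambda\le L^2$. Call a cell *heavy* if $E_I>L/4C_0$. Lemma A.5, applied to the matrices $T(1_I)$, shows that whp every box of side $R_9/m$ meets at most $r_0$ heavy cells. Join heavy cells whose centres $\omega_I$ are within $R_5/m$, and call the connected components *clusters*. Each cluster has at most $r_0$ cells.

*Decoupling the clusters.* Let $Wy$ be the restriction of $\hat f\hat y/m$ to the heavy cells. Then $H=H_0+W^*W$, and $\|H_0\|\le L/4$ by (5). Put
$$\Gamma=(\Lambda-H_0)^{-1},\qquad\Gamma_q=\sum_{i=0}^qH_0^i/\Lambda^{i+1},\qquad\mathcal M=W\Gamma W^*.$$
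The norm $\|\Gamma-\Gamma_q\|$ is negligible.

If $\zeta$ is a unit function supported in a heavy cell $I$, Cauchy–Schwarz shows that $W^*\zeta$ is $C\sqrt{E_I}$-local at $\omega_I$. Here $E_I\le L^2$. So $\Gamma_qW^*\zeta$ is $L^{Cq}$-local at $\omega_I$, and
$$\|1_{I'}W\Gamma_qW^*1_I\|\le R_4K(\omega_I-\omega_{I'}).$$
Tile the torus with boxes of side about $R_5/m$, each meeting at most $r_0$ heavy cells. This shows that the sum of $K(\omega_I-\omega_{I'})$ over heavy $I'$ outside the cluster of $I$ is at most $CL^2/R_5$. By Schur's test, $\mathcal M$ differs negligibly from its block diagonal part with respect to the clusters.

Call a cluster *leading* if its block has norm at least $1-L^{-10}$. For a unit top eigenvector $y$, the function $\zeta=Wy$ satisfies $y=\Gamma W^*\zeta$, $\mathcal M\zeta=\zeta$ and $L/4\le\|\zeta\|^2\le L^2$. So its part outside the leading clusters is negligible. In particular, leading clusters exist.

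*Each leading cluster gives a near-maximizer.* Let $\zeta'$ be a unit top eigenvector of a leading block, with eigenvalue $\beta$, and put $\tilde y=\Gamma W^*\zeta'$. Then $\Lambda\|\tilde y\|^2\ge\beta$ and
$$\langle\tilde y,(\Lambda-H)\tilde y\rangle=\beta-\|\mathcal M\zeta'\|^2\le\beta-\beta^2\le L^{-10}.$$
Replace $\Gamma$ by $\Gamma_q$ and normalize. This gives a unit $\tilde y$ with $Q(\tilde y)\ge\Lambda-L^{-7}$ that is $R_5^3$-local at a grid point $\nu$ in the cluster. By Lemma A.4(a,b), $\nu$ is regular and $\Lambda\le L+o(L)$.

*All leading clusters lie near one pair of frequencies.* Let $\mathcal T$ consist of the arrays $\operatorname{Re}B_y^*x$ of norm at least $1/2$, where $x,y$ are unit arrays and $y$ is $R_5^3$-local at some grid point. Since $\mathbb E\sqrt\Lambda\le CL$, Lemma A.1 applies whp with $\delta=L^{-2}$. Let $\nu_0$ be a grid point associated with the resulting $a_0$.

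For a leading cluster, take $x=B_{\tilde y}f/\|B_{\tilde y}f\|$ and $a=\operatorname{Re}B_{\tilde y}^*x$. Then $\langle f,a\rangle\ge\sqrt\Lambda-L^{-7}$, and $a\in\mathcal T$ by Lemma A.4(d). Hence
$$L^{-7}\ge\langle f,a_0-a\rangle\ge L^{-2}\big(\tfrac14-\langle a_0,a\rangle\big).$$
By (7), applied to $\tilde y$ and to its conjugate, this forces $\nu$ to lie within $R_6/m$ of $\nu_0$ or $-\nu_0$. Since $\nu$ is regular, $|2\nu_0|\ge R_9/2m$.

Finally, let $y$ be real, and let $\zeta_+$ be the part of $Wy$ on the leading clusters near $\nu_0$. Put $y_+=\Gamma_qW^*\zeta_+$, which is $o(R_6^3)$-local at $\nu_0$. By conjugate symmetry, $y-2\operatorname{Re}y_+$ is negligible. By (7), so are $\langle y_+,\overline{y_+}\rangle$ and $\langle y_+,H\overline{y_+}\rangle$. Thus $\|y_+\|^2=1/2$ and $Q(y_+)=\Lambda/2$ up to negligible errors. Take $y'=y_+/\|y_+\|$. □

### A.6. Replacing the optimizer by the template

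**Lemma A.10** *There are deterministic $\delta_k\to0$ such that whp the following holds. For every real unit top eigenvector $y$ of $H$, there are a regular $\nu$ and a phase $\phi$ with $\|y-\sqrt2\operatorname{Re}(e^{i\phi}e_\nu y_0)\|=o(1)$. Moreover $g=g_\nu$ satisfies $S=L+o(L)$ and*
$$S\ge s-\delta_k\kappa-\Delta,\qquad\Delta=\min\big(2\|\Xi\|^2/L,\ \delta_k\|\Xi\|\big).\tag{16}$$

*Proof.* Take $y'$ from Lemma A.9, and let $\omega$ maximize $|\hat y'|$. By Lemma A.4(b), $|\hat y'(\omega)|=(1-o(1))m$. So $K(\omega-\nu_0)\ge1/(2R_6^3)$, and by (6), $y'$ is $2R_6^6$-local at $\omega$.

Write $e_{-\omega}y'=\beta y_1$ with $y_1=b+v$ and $v\perp b$. Then $|\beta|\to1$ and $\|v\|=o(1)$. The vanishing of $\nabla|\hat y'|^2$ at $\omega$ says exactly that $v\in\mathcal N$.

Let $\nu$ be a grid point nearest to $\omega$. Then $\|e_\nu y_1-e_\omega y_1\|\le C\alpha/J$. Since $0\preceq\Lambda-H\preceq\Lambda$,
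$$\langle e_\nu y_1,(\Lambda-H)e_\nu y_1\rangle\le C\kappa/J^2+o(1)=o(\kappa).$$
By Lemma A.4(a), $\nu$ is regular. The arrays $y_1,y_0,b$ are within $o(1)$ of one another, and $\sqrt Q$ is $\sqrt\Lambda$-Lipschitz. This gives the approximation of $y$, together with $Q(e_\nu b)=L+o(L)$ and $S=L+o(L)$.

By Lemmas A.3 and A.8, there is a deterministic $\lambda=(s-o(\kappa))/\|y_0\|^2$ for which the form $\Phi=Q_g-\lambda\|\cdot\|^2$ satisfies $\Phi(y_1)\ge0$. Note that $|\lambda-\lambda_0|\le C\kappa$.

Put $h=y_1-y_0\in\mathcal N$. If $\|h\|\ge1/R_5$, then $h/\|h\|$ is local at $0$ and orthogonal to $b$. In that case Lemmas A.4(c) and A.3 give $Q_g(h)=o(L)\|h\|^2$. Otherwise $Q_g(h)$ is negligible. In both cases $\Phi(h)\le-L\|h\|^2/2+o(1)$.

Lemma A.7 gives $\|\Pi(H_g-\lambda)y_0\|\le\|\Xi\|+C\kappa$. Expanding $\Phi(y_0+h)\ge0$ now yields
$$\lambda\|y_0\|^2-S\le2\|h\|\big(\|\Xi\|+C\kappa\big)-\tfrac L2\|h\|^2+o(1).$$
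Since $\|h\|=o(1)$, this implies (16). □

### A.7. Condensation

For any event $\mathcal A$, consider the probability that some regular $\nu$ has $g_\nu\in\mathcal A$ and satisfies (16). By (10) and a union bound, it is at most
$$J^2e^{C\kappa}\,\mathbb E_\theta[e^{\Delta};\mathcal A].\tag{17}$$
Below, $g$ is any array supplied by Lemma A.10, and $\varepsilon\in(0,1)$ is fixed.

*The template loses little.* Take $\mathcal A=\{\|\Xi\|\ge\varepsilon\alpha L\}$, and note that $\alpha L\gg\sqrt L$. On $t\le\|\Xi\|\le2t$ we have $\Delta=o(\min(\alpha^2t^2,t))$, uniformly in $t$. At $t=\varepsilon\alpha L$ this minimum is $\min(\varepsilon^2\kappa^2,\varepsilon\kappa/\alpha)\gg\kappa$. Summing (12) dyadically shows that (17) tends to zero. So whp
$$\Delta=o(\kappa),\qquad S\ge s-o(\kappa).\tag{18}$$
By (17) and (18), we may now discard any event whose $\mathbb P_\theta$-probability is $O(e^{-p\kappa})$ for every fixed $p$.

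*The high modes.* Let $x_{\rm hi}=\sum_{j>J}z_jB_{y_0}u_j$, so that $\|x_{\rm hi}\|^2=\sum_{j>J}\mu_j|z_j|^2$. The $\mathbb P_\theta$-mean of this sum is at most both $s_0$ and $\sum_{j>J}\mu_j/d_j$. It equals the second bound if $\theta=1$. If $\theta<1$, it equals the first up to $o(L)$, by (9). In either case the mean is $(1-\chi)L+o(L)$.

For $j>J$, the variance of $z_j$ is at most $C/(\alpha^2J)$. Bernstein's inequality for exponential variables bounds the probability of a deviation of $\varepsilon L$ by $2e^{-c\varepsilon^2\kappa J}$. Hence whp
$$\|x_{\rm hi}\|^2=(1-\chi)L+o(L).\tag{19}$$

Next, $\hat x_{\rm hi}(\xi)$ is a complex Gaussian of variance at most $Cw(\xi)k^2/(\alpha^2J)$. Since $w\le1$,
$$\mathbb P_\theta\big(|\hat x_{\rm hi}(\xi)|^2\ge\varepsilon k^2L\big)\le e^{-c\varepsilon\kappa J/w(\xi)}\le w(\xi)e^{-c\varepsilon\kappa J}.$$
The sum of $w$ over the $4n\times4n$ grid is $O(\alpha^{-2})\le e^{C\kappa}$. So whp
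$$\max|\hat x_{\rm hi}|=o(n\sqrt L).\tag{20}$$

*The low modes.* Since $S=L+o(L)$, (19) gives $\sum_{j\le J}\mu_j|z_j|^2=\chi L+o(L)$. We claim that $S_{\rm mid}=\sum_{j=2}^J\mu_j|z_j|^2$ is $o(L)$. This is immediate if $\tau\le1$.

If $\tau>1$, then under $\mathbb P'$ the sum $S_{\rm mid}$ has mean $o(L)$, and each of its terms has mean at most $C\alpha^{-2}$. By (G1), $\mathbb P'(S_{\rm mid}\ge\varepsilon L)\le e^{-c\varepsilon\kappa}$. By (18) and Lemma A.8, $S\ge s_1-o(\kappa)$. By (13), the probability that some regular $\nu$ has both $S\ge s_1-o(\kappa)$ and $S_{\rm mid}\ge\varepsilon L$ is at most $J^2e^{o(\kappa)-c\varepsilon\kappa}\to0$. This proves the claim, and so $|z_1|^2=\chi L+o(L)$.

*The optimal input.* Since $u_1=\psi_k+o(1)$, $y_0=b+o(1)$ and $m=o(k)$, we have $B_{y_0}u_1=\psi_n+o(1)$ in norm. By Lemmas A.3 and A.10,
$$x^{opt}=\frac{B_yf}{\sqrt\Lambda}=\sqrt{2/L}\,\operatorname{Re}\big(e^{i\phi}e_\nu(z_1\psi_n+x_{\rm hi})\big)+o(1).$$
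An array on $[n]$ of norm $o(1)$ has transform $o(n)$. Regularity of $\nu$ gives $\|G_{\nu,\phi'}\|=1+o(1)$ for every phase $\phi'$. With (20), this proves (1) for $\omega=\nu$.

Lemma A.9 gives $p_v(x^{opt})=m^2\Lambda=(1+o(1))m^2L$. Finally, $\hat x^{opt}(\nu)=\hat y(\nu)\hat f(\nu)/(m\sqrt\Lambda)$, where
$$|\hat y(\nu)|=\big(2^{-1/2}+o(1)\big)m,\qquad|\hat x^{opt}(\nu)|=\big(8\pi^{-2}\sqrt{\chi/2}+o(1)\big)n.$$
This proves (2). □

## B. Proof of Theorem 2.2

We use only Section A.1. Let $F$ be $\hat f/k$, computed in coordinates centred on the filter, and put $M=|F(\omega^*)|$.

*The shape of the peak.* Fix $d$. For $\nu$ on the grid of spacing $2\pi/(k\lceil L\rceil)$, let $U_\nu$ consist of $e_\nu$ times the polynomials of degree at most $d$ on $[k]$. The norm of the projection of $f$ onto $U_\nu$ has bounded mean.

If $|2\nu|\ge L/k$, summation by parts shows that $U_\nu$ is asymptotically orthogonal to its conjugate. The norm is then $(2^{-1/2}+o(1))$-Lipschitz in the real array $f$. By (G2), whp its square is at most $L+o(L)$ at all such $\nu$, and is $o(L)$ at the remaining $L^{O(1)}$ grid points.

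By Bernstein's inequality, the grid point $\nu$ nearest to $\omega^*$ has $|F(\nu)|=(1-o(1))M$. Together with (4), this gives $M^2=L+o(L)$ and $|2\omega^*|\ge L/2k$. It also shows that the projection of $f$ onto $U_\nu$ is within $o(\sqrt L)$ of a multiple of $e_\nu$.

The derivatives of $\eta\mapsto F(\nu+\eta/k)$ at $0$, up to order $d$, are inner products of $f$ with bounded elements of $U_\nu$. Since $d$ is arbitrary, and Bernstein's inequality bounds every derivative by $M$,
$$\frac{F(\omega^*+\eta/k)}{F(\omega^*)}\longrightarrow\prod_{j=1}^2\frac{\sin(\eta_j/2)}{\eta_j/2}$$
in probability, locally uniformly and with all derivatives.

Put $\sigma=1-|F|^2/M^2$. Both $\sigma$ and its gradient vanish at $\omega^*$. So $\sigma(\omega^*+\xi)\sim k^2\|\xi\|^2/12$ when $k|\xi|\to0$. For each fixed $D$, whp $\sigma(\omega^*+\xi)\ge c\min(1,k^2|\xi|^2)$ on $|\xi|\le D/k$. Bernstein's inequality gives $\sigma(\omega^*+\xi)\le Ck^2|\xi|^2$ everywhere.

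*The other peaks.* Apply Lemma A.1 with $\delta=k/m=o(L^{-1/2})$ to the arrays $\cos(\xi\cdot t+\phi)/k$ with $|2\xi|\ge\sqrt L/k$. Their squared norms are $1/2+o(1)$. For a suitable constant $D_0$, two of them have inner product at most $1/4$ unless their frequencies agree up to sign within $D_0/k$. The omitted frequencies have $|F|=o(\sqrt L)$, by the first step.

Thus whp $|F|\le M-\delta/5$ outside the $2D_0/k$-neighbourhoods of $\pm\omega^*$. There we have $\sigma\ge c\delta/\sqrt L\gg k^2/m^2$.

*The envelope.* An optimal $y$ minimizes $\int\sigma|\hat y|^2$ over unit arrays on $[m]$. Since $\sigma$ is even, complex test arrays are allowed. Test with $e_{\omega^*}\psi_m$, and use dominated convergence with $|\hat\psi_m(\xi)|\le Cm\prod_j(1+m|\xi_j|)^{-2}$. This gives
$$12\,(m/k)^2\int\sigma|\hat y|^2\le2\pi^2+o(1).$$
For real $y$, each of the two neighbourhoods therefore carries spectral mass $1/2-o(1)$ and contributes at most $\pi^2+o(1)$ to the left side.

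Apply Lemma A.2 to $e_{-\omega^*}y$, with $\sigma_m=12(m/k)^2\sigma(\omega^*+\cdot)$. Every limit $h$ has $\|h\|^2=1/2$ and $\|\nabla h\|^2\le\pi^2$, so it is a first Dirichlet eigenfunction. Hence $y=\sqrt2\,\psi_m\cos(\omega^*\cdot t+\phi)+o(1)$ in norm, for some $\phi$.

Finally, $\hat f(\omega^*+\eta/m)/\hat f(\omega^*)$ is bounded by 1 and tends to 1 for each $\eta$. So $(e_{\omega^*}\psi_m)*f=\hat f(\omega^*)(e_{\omega^*}\psi_m+o(1))$. Convolution with $f$ has norm at most $|\hat f(\omega^*)|$, and $\|\psi_m-\psi_n\|\to0$. Normalizing $y*f$ completes the proof. □

## References

Berlin, T. H. and Kac, M. The spherical model of a ferromagnet. *Physical Review*, 86, 1952.

Böttcher, A., Grudsky, S. M., Maksimenko, E. A., and Unterberger, J. The first order asymptotics of the extreme eigenvectors of certain Hermitian Toeplitz matrices. *Integral Equations and Operator Theory*, 63, 2009.

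Chernozhukov, V., Chetverikov, D., and Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 2015.

Jarrett, K., Kavukcuoglu, K., Ranzato, M., and LeCun, Y. What is the best multi-stage architecture for object recognition? In *International Conference on Computer Vision*, 2009.

Kac, M., Murdock, W. L., and Szegő, G. On the eigenvalues of certain Hermitian forms. *Journal of Rational Mechanics and Analysis*, 2, 1953.

Laurent, B. and Massart, P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

Ledoux, M. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

Li, P. and Yau, S.-T. On the Schrödinger equation and the eigenvalue problem. *Communications in Mathematical Physics*, 88, 1983.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

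Mounaix, P., Majumdar, S. N., and Banerjee, A. Bose–Einstein condensation of a Gaussian random field in the thermodynamic limit. *Journal of Physics A*, 45, 2012.

Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer, 2003.

Onatski, A. Precise asymptotics for the norm of large random rectangular Toeplitz matrices. arXiv:2509.04349, 2025.

Parter, S. V. On the extreme eigenvalues of Toeplitz matrices. *Transactions of the American Mathematical Society*, 100, 1961.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer, 1986.

Rojas, C. R. On dominant eigenvectors of Toeplitz covariance matrices. arXiv:2612.41330, 2026.

Saxe, A. M., Koh, P. W., Chen, Z., Bhand, M., Suresh, B., and Ng, A. Y. On random weights and unsupervised feature learning. In *International Conference on Machine Learning*, 2011.

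Sen, A. and Virág, B. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Annals of Probability*, 41(6):4050–4079, 2013.
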